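# Fewer Maximal Than Compatible Patterns: Dimension-Free Bounds for the Logical Analysis of Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A pattern is a string over {0,1,-}. It is compatible with a set $S$ of binary strings if all the strings it matches belong to $S$. A set of $m$ strings has at most $m^{\log_2 3}$ compatible patterns, and this bound is tight. A minimum cover of $S$, however, needs only the maximal patterns, that is, the prime implicants. We prove that for all sufficiently large $m$, whatever the length of the strings, there are at most $0.245\,m^{\log_2 3}/\sqrt{\log_2 m}$ maximal patterns. A bound of the same order, with explicit constants, holds for every $m\ge2$. We also determine asymptotically the largest possible number of pairwise incomparable compatible patterns. The main tool is a reduction of arbitrary sets of strings to sets that almost fill a cube. A second tool, an inequality for maximal patterns, lowers the Chandra–Markowsky bound on the number of prime implicants of an $n$-variable function by the asymptotic factor $\prod_{j\ge1}(1-2^{-j})=0.2887\ldots$

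## 1. Introduction

The Logical Analysis of Data [1] explains a collection of binary samples by simple rules. A rule prescribes the values of some features and ignores the others, and it can be written as a pattern. For instance, `1-0-` covers the samples 1000, 1001, 1100 and 1101.

Lancia and Serafini [2] study the problem of covering a set $S$ of $m$ strings, and no string outside $S$, with as few patterns as possible. They formulate it as a set covering problem with one column for each compatible pattern. The model has polynomial size because of their Theorem 2, which bounds the number of compatible patterns by $m^{\log_2 3}$. The exact maximum $T(m)$ has this order for every $m$. It also follows from earlier results of Bollobás and Radcliffe [3] and Bollobás and Leader [4] (see [5] for a short proof, and [6] for earlier polynomial algorithms).

Any pattern in a cover can be replaced by a maximal one, so only the maximal patterns are needed as columns. The question of how their number grows with $m$ is raised in [2]. In terms of the string length $n$, Chandra and Markowsky [7] proved that the largest number of maximal patterns is $\Omega(3^n/n)$ and at most

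$$\max_k\binom nk2^{n-k}=\Big(\frac{3}{2\sqrt\pi}+o(1)\Big)\frac{3^n}{\sqrt n}.$$

The lower bound gives sets of $m$ strings with $\Omega(m^{\log_23}/\log m)$ maximal patterns. The upper bound does not translate in the same way, since $n$ may be much larger than $\log_2 m$. To our knowledge, no published upper bound in terms of $m$ has smaller order than $m^{\log_23}$ (see also the discussion by Sloan, Szörényi and Turán [8]).

We prove that, as $m\to\infty$ and uniformly in $n$, the number of maximal patterns is at most

$$\Big(\frac{3}{2\sqrt\pi}\prod_{j\ge1}(1-2^{-j})+o(1)\Big)\frac{T(m)}{\sqrt{\log_2 m}}=(0.2443\ldots+o(1))\frac{T(m)}{\sqrt{\log_2 m}}.$$

For maximal patterns, this improves the order of the bound in [2]. For $m=2^n$ it also improves the constant in [7] by a factor of more than 3.4. With the infinite product removed, the same expression is the exact asymptotic maximum for families of pairwise incomparable compatible patterns. We do not determine the exact order for maximal patterns. We do show that every sufficiently regular bound in terms of $n$ carries over to $m$ with the same constant.

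The proof has two parts. The first runs the three-way recursion of [2], but chooses the splitting positions by means of a potential function and stops early. The theorem of Kahn, Kalai and Linial [9] then shows that the remaining sets almost fill their cubes. Related structure theorems for sets with nearly the largest number of edges appear in [10,11], but we do not use them. The second part refines Lubell's random chain argument [12] by letting the chain grow only through compatible patterns. Its use of witnesses and convexity is in the spirit of the Satisfiability Coding Lemma [13] and its extension to implicants of $k$-CNF formulas [14].

Section 2 fixes the notation and states the known results that we need. Section 3 gives an elementary bound valid for all $m\ge2$. Section 4 contains the reduction to dense sets, and Section 5 the bounds for maximal patterns. Section 6 concludes the paper.

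## 2. Basic Definitions

We write $\log$ for the binary logarithm and $\ln$ for the natural one, and we put

$$\alpha=\log 3,\qquad c_0=\frac3{2\sqrt\pi},\qquad \kappa=\prod_{j\ge1}(1-2^{-j}).$$

A *string* is an element of $\{0,1\}^n$ and a *pattern* is an element of $\{0,1,\text{-}\}^n$. The length $n=0$ is allowed. The symbol - is a *gap*. The *span* $S(p)$ of a pattern $p$ consists of the strings that agree with $p$ outside its gaps. We order patterns by inclusion of their spans.

A pattern $p$ is *compatible* with $S\subseteq\{0,1\}^n$ if $S(p)\subseteq S$. Let $P(S)$ be the set of compatible patterns and $P^*(S)$ the set of its maximal elements. An *antichain* is a set of pairwise incomparable patterns, and $w(S)$ is the largest size of an antichain in $P(S)$. Thus

$$|P^*(S)|\le w(S)\le|P(S)|.$$

Let $M(m)$ and $W(m)$ be the maxima of $|P^*(S)|$ and $w(S)$ over all sets of $m$ strings of any common length. Let $M_n$ and $W_n$ be the corresponding maxima over all $S\subseteq\{0,1\}^n$. Both $M(m)$ and $W(m)$ increase with $m$. Indeed, appending 00 to all strings and then adding one string that ends in 11 creates exactly one new pattern, incomparable with the others.

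For a position $i$ and $\sigma\in\{0,1\}$, let $S^i_\sigma$ be obtained from the strings $s\in S$ with $s_i=\sigma$ by deleting position $i$. Put $S^i_{\text{-}}=S^i_0\cap S^i_1$.

**Proposition 1.** *Let $f(S)$ denote either $|P^*(S)|$ or $w(S)$. For every position $i$,*
$$f(S)\le f(S^i_0)+f(S^i_1)+f(S^i_{\text{-}}).$$

*Proof.* For $\sigma\in\{0,1,\text{-}\}$, deleting position $i$ is an order isomorphism from $\{p\in P(S):p_i=\sigma\}$ onto $P(S^i_\sigma)$. It sends antichains to antichains, and patterns maximal in $P(S)$ to patterns maximal in $P(S^i_\sigma)$. □

Let $h(j)$ be the number of ones in the binary expansion of $j$, and let $I_m$ be the set of expansions of $0,\dots,m-1$, padded to a common length. The set $I_m$ has $\sum_{j<m}\binom{h(j)}k$ compatible patterns with $k$ gaps, and no set of $m$ strings has more [3,4,5]. Hence the largest value of $|P(S)|$ for $|S|=m$ is

$$T(m)=\sum_{j=0}^{m-1}2^{h(j)}.$$

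This function is increasing and $T(2^d)=3^d$. We use three further properties:

$$m^\alpha/3\le T(m)\le m^\alpha, \tag{1}$$

$$T(x)+2T(y)\le T(x+y)\qquad\text{for integers } x\ge y\ge0, \tag{2}$$

$$T(m)\ge\big(1-(2/3)^j\big)3^d\qquad\text{if } m\ge(1-2^{-j})2^d,\quad 0\le j\le d. \tag{3}$$

The upper bound in (1) is Theorem 2 of [2]. The lower bound follows by rounding $m$ down to a power of 2. The left side of (2) counts the patterns compatible with the set whose two halves at one position are $I_x$ and $I_y\subseteq I_x$. For (3), note that the $d$-bit integers beginning with $j$ ones contribute $2^j3^{d-j}$ to $T(2^d)$.

We also need the following classical results.

* **Sperner's theorem** (see [12]). An antichain of subsets of an $\ell$-element set has at most $\binom{\ell}{\lfloor\ell/2\rfloor}$ members.
* **The antichain bound for patterns** [7]. We have $W_n=\max_k\binom nk2^{n-k}=(c_0+o(1))3^n/\sqrt n$. (A uniformly random maximal chain contains a given pattern with $k$ gaps with probability $1/(\binom nk2^{n-k})$, and it meets an antichain at most once.)
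* **The edge-isoperimetric inequality** (see [15]). Every nonempty $S$ satisfies $\sum_i|S^i_{\text{-}}|\le\frac12|S|\log|S|$.
* **The Kahn–Kalai–Linial theorem** [9]. There is an absolute constant $c_1>0$ with the following property. If $d\ge2$ and $R\subseteq\{0,1\}^d$ has density $\mu=|R|/2^d$, then for some position $i$, flipping bit $i$ of a uniformly random string changes its membership in $R$ with probability at least $c_1\mu(1-\mu)(\ln d)/d$.

## 3. Antichains of Compatible Patterns

We first obtain the factor $\sqrt{\log m}$ by a direct argument, which covers $P(S)$ by $m$ Boolean lattices.

**Proposition 2.** *Let $|S|=m$. One can assign a set $J(s)$ of positions to each $s\in S$ so that:*

1. *every $p\in P(S)$ arises from some $s\in S$ by putting gaps in a subset of $J(s)$;*
2. *$\sum_{s\in S}t^{|J(s)|}\le m^{\log(1+t)}$ for every real $t\ge1$.*

*Proof.* We use induction on $n$. The cases $n=0$ and $S=\emptyset$ are trivial. Let $x=|S^n_0|$ and $y=|S^n_1|$, and assume by symmetry that $x\ge y$. Let $J_0$ and $J_1$ be the assignments for these two sets, and define

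$$J(s0)=J_0(s),\qquad J(s1)=J_1(s)\cup\{n\}.$$

The first property holds because $P(S^n_{\text{-}})\subseteq P(S^n_1)$.

For the second, put $\gamma=\log(1+t)\ge1$. By induction, the sum is at most $x^\gamma+ty^\gamma$. The difference $(x+y)^\gamma-x^\gamma$ is nondecreasing in $x$ and equals $ty^\gamma$ at $x=y$. Hence the sum is at most $(x+y)^\gamma$. □

**Theorem 1.** *Every set $S$ of $m\ge2$ strings satisfies*
$$|P^*(S)|\le w(S)\le\sqrt{\frac3\pi}\,\frac{m^{\alpha}}{\sqrt{\log m}}+\frac m3.$$

*Proof.* Each coefficient of $(1+z)^\ell$ is at most the mean of $|1+z|^\ell$ on the unit circle, and this mean is $\frac2\pi\int_0^{\pi/2}(2\cos\theta)^\ell\,d\theta$. Proposition 2 and Sperner's theorem therefore give

$$w(S)\le\frac2\pi\int_0^{\pi/2}\sum_{s\in S}(2\cos\theta)^{|J(s)|}\,d\theta.$$

On $[\pi/3,\pi/2]$ the sum is at most $m$, so this interval contributes at most $m/3$.

On $[0,\pi/3]$ the sum is at most $(1+2\cos\theta)^{\log m}$, by Proposition 2. With $u=1+2\cos\theta\in[2,3]$, the second derivative of $\ln(1+2\cos\theta)$ is $-(3+u)/u^2\le-2/3$. Its first derivative vanishes at 0, so $1+2\cos\theta\le3e^{-\theta^2/3}$. This interval therefore contributes at most

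$$\frac2\pi\,m^\alpha\int_0^\infty e^{-\theta^2(\log m)/3}\,d\theta=\sqrt{\frac3\pi}\,\frac{m^\alpha}{\sqrt{\log m}}.\qquad\square$$

## 4. Reduction to Dense Sets

To obtain better constants, we show that bounds proved for strings of length about $\log m$ remain asymptotically valid for strings of any length.

### 4.1. The Splitting Procedure

Fix a real parameter $A\ge1$. Put $B=20A$ and, for $x\ge1$,

$$\lambda(x)=\ln x+B,\qquad\Phi(x)=\frac{x^\alpha}{\lambda(x)^A}.$$

Set $\Phi(0)=0$. The function $\Phi$ is increasing on $[1,\infty)$, because $x\Phi'(x)/\Phi(x)=\alpha-A/\lambda(x)>0$.

For nonempty $S$, let

$$\delta_i(S)=1-\frac{2|S^i_{\text{-}}|}{|S|}.$$

This is the fraction of the strings of $S$ that leave $S$ when bit $i$ is flipped. We split only at positions where it is not too small.

**Procedure 1.** Split$(S)$

1. If $S=\emptyset$, return the empty list.
2. If some position $i$ has $\delta_i(S)\ge15A/\lambda(|S|)$, choose one such $i$. Return the concatenation of Split$(S^i_0)$, Split$(S^i_1)$ and Split$(S^i_{\text{-}})$.
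3. Otherwise, call $S$ *terminal* and return the list whose only entry is $S$.

The procedure stops because each recursive call shortens the strings. We next show that a split never increases the total potential.

**Proposition 3.** *If $|S|=m\ge1$ and $\delta_i(S)\ge15A/\lambda(m)$, then*
$$\Phi(|S^i_0|)+\Phi(|S^i_1|)+\Phi(|S^i_{\text{-}}|)\le\Phi(m).$$

*Proof.* Write $\lambda=\lambda(m)$ and $\varepsilon=A/\lambda$. We first show that for every integer $0\le x\le m$, with $t=x/m$,

$$\frac{\Phi(x)}{\Phi(m)}\le t^\alpha+\frac52\,\varepsilon\,t(1-t). \tag{4}$$

This is clear for $x=0$. Otherwise let $u=\ln(1/t)\le\lambda-B$. The left side is $t^\alpha H(u)$, where $H(v)=(1-v/\lambda)^{-A}$. For $0\le v\le u$ we have

$$(1-v/\lambda)^{-1}=1+\frac{v}{\lambda-v}\le e^{v/B},$$

and consequently

$$H'(v)=\varepsilon(1-v/\lambda)^{-A-1}\le\varepsilon e^{(A+1)u/B}\le\varepsilon t^{-1/10}.$$

Thus $H(u)\le1+\varepsilon ut^{-1/10}$. Since $u\le\frac52(e^{2u/5}-1)=\frac52t^{-2/5}(1-t^{2/5})$, we get

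$$t^\alpha H(u)\le t^\alpha+\frac52\,\varepsilon\,t^{\alpha-1/2}(1-t^{2/5}).$$

Inequality (4) follows from $\alpha>3/2$ and $t^{2/5}\ge t$.

Now let the two halves have sizes $(1-y)m$ and $ym$, and let their intersection have size $zm$, where $0\le z\le y\le1/2$. Then $\delta_i(S)=1-2z$. Each $t\in\{1-y,y,z\}$ satisfies $t(1-t)\le y$. By (4), it suffices to prove

$$1-(1-y)^\alpha-y^\alpha-z^\alpha\ge\frac{15}2\,\varepsilon y. \tag{5}$$

The function

$$G(y)=1-(1-y)^\alpha-2y^\alpha-\tfrac12y(1-2y)$$

vanishes at $0$ and $1/2$. Between these points,

$$G''(y)=2-\alpha(\alpha-1)\big[(1-y)^{\alpha-2}+2y^{\alpha-2}\big]\le2-3\alpha(\alpha-1)<0.$$

Hence $G(y)\ge0$. Moreover, $y^\alpha-z^\alpha\ge y^{\alpha-1}(y-z)\ge y(y-z)$. The left side of (5) is therefore at least

$$\tfrac12y(1-2y)+y(y-z)=\tfrac12\,y\,\delta_i(S)\ge\frac{15}2\,\varepsilon y.\qquad\square$$

**Proposition 4.** *There is an absolute constant $c_2$ such that every terminal set $R\subseteq\{0,1\}^d$ with $d\ge2$ satisfies*
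$$|R|\ge\Big(1-\frac{c_2A}{\ln d}\Big)2^d.$$

*Proof.* Every position has $\delta_i(R)<15A/\lambda(|R|)\le3/4$. The edge-isoperimetric inequality gives

$$\log|R|\ge\sum_i\big(1-\delta_i(R)\big)\ge d/4.$$

So $\lambda(|R|)\ge(d\ln2)/4$, and in fact $\delta_i(R)<87A/d$ for every $i$.

Let $\mu=|R|/2^d$. Flipping bit $i$ of a uniformly random string changes its membership in $R$ with probability $2\mu\delta_i(R)$. The Kahn–Kalai–Linial theorem now gives

$$c_1\mu(1-\mu)\frac{\ln d}d\le\frac{174A\mu}d,$$

so we may take $c_2=174/c_1$. □

Suppose that $|S|=m$ and that Procedure 1 returns the sets $R_j\subseteq\{0,1\}^{d_j}$, of sizes $m_j\le m$. Applying Proposition 1, inequality (2) and Proposition 3 at each split, we obtain

$$f(S)\le\sum_jf(R_j),\qquad\sum_jT(m_j)\le T(m),\qquad\sum_j\Phi(m_j)\le\Phi(m), \tag{6}$$

where $f$ is either $|P^*|$ or $w$.

### 4.2. From the Length of the Strings to Their Number

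The last inequality in (6) says that small terminal sets carry little weight. Proposition 4 says that large ones almost fill their cubes. Together they give the following result.

**Theorem 2.** *Let $\varphi:[0,\infty)\to(0,\infty)$ be nonincreasing, and suppose that $(1+x)^b\varphi(x)$ is nondecreasing for some $b\ge0$. Then*

$$\limsup_{m\to\infty}\frac{M(m)}{T(m)\,\varphi(\log m)}=\limsup_{n\to\infty}\frac{M_n}{3^n\varphi(n)}.$$

*The same equality holds with $W(m)$ and $W_n$ in place of $M(m)$ and $M_n$.*

*Proof.* The two cases have the same proof, and we write $f$ for $|P^*|$ or $w$ accordingly. Since $M(2^n)\ge M_n$, $W(2^n)\ge W_n$ and $T(2^n)=3^n$, the left side is at least the right side.

For the converse, assume that the right side is finite, and let $c$ be any larger number. Fix $\eta\in(0,1)$ and $A>\max\{1,b\}$.

By Proposition 4 and (3), terminal sets $R\subseteq\{0,1\}^d$ satisfy $3^d\le(1+o(1))T(|R|)$ as $d\to\infty$. Also, $\varphi(d)\le\varphi(\log|R|)$. Hence there is a $d_0$ such that every terminal set with $d\ge d_0$ satisfies

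$$f(R)\le c\,T(|R|)\,\varphi(\log|R|)\qquad\text{and}\qquad\ln|R|\ge B. \tag{7}$$

Apply Procedure 1 to a set $S$ of $m$ strings, and put

$$L=\log m,\qquad\rho_j=\frac{1+\log m_j}{1+L}\le1.$$

The hypothesis on $\varphi$ gives $\varphi(\log m_j)\le\rho_j^{-b}\varphi(L)$. We divide the sum $\sum_jf(R_j)$ into three parts.

*Sets with $d_j<d_0$.* Each has $\Phi(m_j)\ge\Phi(1)=B^{-A}$, so by (6) there are at most $B^A\Phi(m)$ of them. They contribute at most $3^{d_0}B^Am^\alpha\lambda(m)^{-A}$. This is $o(T(m)\varphi(L))$ by (1), because $A>b$ and $\varphi(L)\ge\varphi(0)(1+L)^{-b}$.

*Sets with $d_j\ge d_0$ and $\rho_j\ge1-\eta$.* By (6) and (7), they contribute at most

$$c\,(1-\eta)^{-b}\,T(m)\varphi(L).$$

*Sets with $d_j\ge d_0$ and $\rho_j<1-\eta$.* Put $r_j=\lambda(m_j)/\lambda(m)$. We have $\lambda(m)\ge(1+L)\ln2$, and (7) gives $\lambda(m_j)\le2\ln m_j$. Hence $r_j\le2\rho_j$. For $m$ large in terms of $A$ and $\eta$, we also have

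$$r_j\le\rho_j+\frac{B}{(1+L)\ln2}\le1-\frac\eta2.$$

It follows that $r_j^A\rho_j^{-b}\le2^b(1-\eta/2)^{A-b}$. Moreover,

$$T(m_j)\le m_j^\alpha=\Phi(m_j)\,\lambda(m)^A\,r_j^A.$$

By (7), (6) and (1), these sets contribute at most

$$c\,2^b(1-\eta/2)^{A-b}\,\varphi(L)\,\lambda(m)^A\sum_j\Phi(m_j)\le3c\,2^b(1-\eta/2)^{A-b}\,T(m)\varphi(L).$$

All three estimates depend on $S$ only through $m$. The left side of the asserted equality is therefore at most

$$c\,\big[(1-\eta)^{-b}+3\cdot2^b(1-\eta/2)^{A-b}\big].$$

Let $A\to\infty$, then $\eta\to0$, and finally let $c$ decrease to the right side. □

### 4.3. The Largest Antichain

As a first application we find the asymptotic value of $W(m)$. In particular, the bound on $w(S)$ in Theorem 1 has the correct order.

**Theorem 3.** *As $m\to\infty$,*
$$W(m)=(c_0+o(1))\frac{T(m)}{\sqrt{\log m}}.$$

*Proof.* The upper bound follows from Theorem 2, with $\varphi(x)=(1+x)^{-1/2}$, and the value of $W_n$.

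For the lower bound, take the antichain of all patterns in $P(I_m)$ with $k=\lfloor(\log m)/3\rfloor$ gaps. Write $m=2^{a_0}+2^{a_1}+\cdots$ with $a_0>a_1>\cdots$. The size of the antichain is the coefficient of $t^k$ in

$$\sum_{j<m}(1+t)^{h(j)}=\sum_i(1+t)^i(2+t)^{a_i}.$$

Here the $i$-th term collects the integers $j$ whose highest bit of disagreement with $m$ is bit $a_i$. Setting $t=1$ gives $T(m)=\sum_i2^i3^{a_i}$.

Fix a positive integer $D$. If $a_i\ge a_0-D$, then $i\le D$, and the coefficient of $t^k$ in the $i$-th term is

$$\sum_{u=0}^i\binom iu\binom{a_i}{k-u}2^{a_i-k+u}=(c_0+o(1))\frac{2^i3^{a_i}}{\sqrt{\log m}}.$$

This follows from Stirling's formula, since $k-u=a_i/3+O(D)$.

Because $i\le a_0-a_i$, the remaining indices contribute at most

$$3^{a_0}\sum_{v>D}(2/3)^v\le2(2/3)^D\,T(m)$$

to $T(m)$. Thus the antichain has at least $(c_0-o(1))\big(1-2(2/3)^D\big)T(m)/\sqrt{\log m}$ members. Letting $D\to\infty$ completes the proof. □

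## 5. Maximal Patterns

By Theorem 3, a better constant for maximal patterns cannot come from incomparability alone. We use the additional fact that each specified position of a maximal pattern has a witness outside $S$. This witness also obstructs the growth of many smaller patterns.

### 5.1. A Weighted Inequality

For $0\le k\le n$, define

$$\kappa_{n,k}=\prod_{j=1}^k\Big(1-2^{-j}\,\frac{n-k}{n-k+j}\Big).$$

**Theorem 4.** *Let $S\subseteq\{0,1\}^n$, and let $\nu_k$ be the number of its maximal patterns with $k$ gaps. Then*
$$\sum_{k=0}^n\frac{2^k\,\nu_k}{\binom nk\,\kappa_{n,k}}\le|S|.$$

*Proof.* For a string $s$ and a set $J$ of positions, let $s[J]$ be the pattern obtained from $s$ by putting gaps in $J$. Let $e(s,J)$ be the number of positions $i\notin J$ for which $s[J\cup\{i\}]$ is compatible with $S$.

Given $s\in S$, run the following random process. Start from $J=\emptyset$. While $e(s,J)>0$, add to $J$ one of these $e(s,J)$ positions, chosen uniformly. Let $q(s,p)$ be the probability that the final pattern is $p$. Then

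$$\sum_{p\in P^*(S)}\ \sum_{s\in S(p)}q(s,p)\le|S|. \tag{8}$$

Fix a maximal pattern $p$. Let $K$ be its set of gaps, and put $k=|K|$ and $r=n-k$. Fix an ordering of $K$, and for $1\le j\le k$ let $J_j$ consist of its first $k-j$ elements. From any $s\in S(p)$, the process follows this ordering with probability $\prod_{j=1}^k e(s,J_j)^{-1}$. It then stops at $p$, by maximality.

We claim that

$$2^{-k}\sum_{s\in S(p)}e(s,J_j)\le j+r(1-2^{-j}). \tag{9}$$

The positions of $K\setminus J_j$ contribute $j$. Consider a position $i\notin K$. Since $p$ is maximal, there is a string $z\notin S$ that agrees with $p$ outside $K\cup\{i\}$. Exactly a fraction $2^{-j}$ of the strings $s\in S(p)$ agree with $z$ on the $j$ positions of $K\setminus J_j$. For each such $s$, the pattern $s[J_j\cup\{i\}]$ covers $z$ and is not compatible. So position $i$ contributes at most $1-2^{-j}$ to the average, which proves (9).

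The function $(x_1\cdots x_k)^{-1}=\exp(-\sum_j\ln x_j)$ is convex on the positive orthant and decreasing in each variable. Apply Jensen's inequality and (9) to the average over $s$, and then sum over the $k!$ orderings. This gives

$$\sum_{s\in S(p)}q(s,p)\ge\frac{2^k\,k!}{\prod_{j=1}^k(r+j-r2^{-j})}=\frac{2^k}{\binom nk\,\kappa_{n,k}},$$

where we used $\prod_{j=1}^k(r+j)=n!/r!$. For $k=0$ the products are empty and both sides equal 1. Substitution in (8) finishes the proof. □

The inequality can be tight. For instance, let $S$ consist of the six strings of length 3 other than 000 and 111. Its maximal patterns are

`01-`, `10-`, `0-1`, `1-0`, `-01`, `-10`.

Here $\nu_1=6$ and $\kappa_{3,1}=2/3$, so both sides equal 6.

### 5.2. The Number of Maximal Patterns

**Corollary 1.** *As $n\to\infty$, a Boolean function of $n$ variables has at most $(\kappa c_0+o(1))\,3^n/\sqrt n$ prime implicants. Equivalently, $M_n\le(\kappa+o(1))W_n$.*

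*Proof.* Since $|S|\le2^n$, Theorem 4 gives

$$M_n\le\max_k\ \kappa_{n,k}\binom nk2^{n-k}.$$

If $k\notin[n/4,n/2]$, then $\binom nk2^{n-k}$ is exponentially smaller than $3^n$, and $\kappa_{n,k}\le1$. If $k\in[n/4,n/2]$, then for every fixed positive integer $D$ and all $n\ge4D$,

$$\kappa_{n,k}\le\prod_{j=1}^D\big(1-2^{-j}(1-2D/n)\big).$$

Hence $\limsup_n M_n/W_n\le\prod_{j=1}^D(1-2^{-j})$. Now let $D\to\infty$. □

We can now prove the main result.

**Theorem 5.** *As $m\to\infty$, every set $S$ of $m$ binary strings of any common length satisfies*
$$|P^*(S)|\le(\kappa c_0+o(1))\frac{T(m)}{\sqrt{\log m}},$$
*where the error term depends only on $m$. In particular, for all sufficiently large $m$,*
$$|P^*(S)|\le0.245\,\frac{m^{\log_23}}{\sqrt{\log_2m}}.$$

*Proof.* Apply Theorem 2 with $\varphi(x)=(1+x)^{-1/2}$, and bound its right side by Corollary 1. The second statement follows from (1) and $\kappa c_0=0.2443\ldots$ □

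## 6. Conclusions

The bound $m^{\log_23}$ is tight for compatible patterns, but it overestimates the number of maximal patterns by a factor of order at least $\sqrt{\log m}$. After dominated columns are removed, the set covering model of [2] therefore has $O(m^{\log_23}/\sqrt{\log m})$ columns, regardless of the number of features. This is a worst-case guarantee. The constant in Theorem 5 is asymptotic, while Theorem 1 applies to every $m\ge2$.

For antichains our bound is asymptotically exact. For maximal patterns we have not proved a matching lower bound, and in terms of $n$ our improvement is a constant factor only. Theorem 2 shows that the two questions are tied together: $M(m)=o(m^{\log_23}/\sqrt{\log m})$ holds if and only if $M_n=o(3^n/\sqrt n)$.
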